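\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newproof{pf}{\textbf{Proof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}\,}

\begin{document}

\begin{frontmatter}

\title{Sharp isometry and coherence conditions for frames weighted by their norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the restricted isometry constants of a frame may be in sparse recovery, when each coefficient is weighted by the norm of its frame vector. The bound $\delta_{2s}<1/\sqrt2$ of Cai and Zhang, which is optimal for general matrices, is no longer optimal here: the sharp condition is $\delta_{2s}<\sqrt3-1$, and for every $t\geq2$ it is $\delta_{ts}<\sqrt{t^2-1}-t+1$. For $0<t\leq2$ and $s\to\infty$, we find the exact boundary of the set of pairs $(\delta_{ts},\mu s)$ that guarantee recovery, where $\mu$ is the coherence. The recovery results allow noise and signals which are only nearly sparse.
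\end{abstract}

\end{frontmatter}

\section{Introduction}
Compressed sensing deals with the reconstruction of a vector with few nonzero entries from a small number of linear measurements (\cite{CandesTao}, \cite{Donoho}). The basic method is $l_1$-minimization, and its success is usually deduced from a bound on the coherence of the dictionary or on one of its restricted isometry constants. For coherence, the optimal condition is due to Cai, Wang and Xu \cite{CWX}.

G\u avru\c ta, Zamani Eskandani and G\u avru\c ta \cite{GEG} extended the result of \cite{CWX} to frames with arbitrary norms, by using the norms as weights. They also defined the isometry constants through these weights, and studied Orthogonal Matching Pursuit under the mixed condition $\delta_s+\mu s<1$. In this paper we ask which values of these weighted constants, alone or together with the coherence, guarantee the success of weighted $l_1$-minimization.

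Let $\mathcal{F}=\{f_1,\ldots,f_N\}$ be a frame for a real Hilbert space $\mathcal{H}_n$, with $w_i=\|f_i\|\neq0$, and let $Tc=\sum_ic_if_i$ be its \textit{synthesis operator}. A vector is \textit{$k$-sparse} if it has at most $k$ nonzero entries. Following \cite{GEG}, we put
$$\|c\|_{p,w}=\bigg(\sum_{i=1}^N|c_i|^pw_i^p\bigg)^{1/p},\qquad \mu=\max_{i\neq j}\frac{|\langle f_i,f_j\rangle|}{\|f_i\|\|f_j\|},$$
$$\delta_k=\sup\bigg\{\frac{\big|\|Tc\|^2-\|c\|_{2,w}^2\big|}{\|c\|_{2,w}^2}:\ c\neq0\text{ is $k$-sparse}\bigg\}.$$
Given $y=Tc+z$, with $\|z\|\leq\varepsilon\leq\eta$, we estimate $c$ by solving
$$(P_{1,w})\qquad\min_{\tilde c\in\mathbb{R}^N}\|\tilde c\|_{1,w}\quad\text{subject to}\quad\|y-T\tilde c\|\leq\eta.$$
For $1\leq s\leq N$, the vector $c_s$ keeps $s$ entries of $c$ with the largest values $w_i|c_i|$ and is zero elsewhere. We write $e_0=\|c-c_s\|_{1,w}/\sqrt s$.

For general matrices and the usual unweighted constants, the optimal conditions are known:
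\begin{equation}\label{known}
\delta_{ts}<\frac{t}{4-t}\quad\Big(0<t<\frac43\Big),\qquad\delta_{ts}<\sqrt{\frac{t-1}{t}}\quad\Big(t\geq\frac43\Big).
\end{equation}
They are due to Cai and Zhang (\cite{CZ1}, \cite{CZ3}) and to Zhang and Li \cite{ZL}. The counterexample for $t=2$ was found earlier by Davies and Gribonval \cite{DG}. The weighted constants, however, are those of the unit vectors $f_i/\|f_i\|$, and the optimality of (\ref{known}) was proved without any restriction on the norms of the columns. We show that this restriction changes the answer at every order.

For $t>0$ and $\frac12<\gamma\leq\infty$, let $a=\min\{\gamma,1/\sqrt2,1/t\}$ and
\begin{equation}\label{Delta}
\Delta(t,\gamma)=\begin{cases}t\Big(a+\dfrac1{2a}-1\Big),&t\leq2a,\\[2mm]\sqrt{t^2-1+(1-at)^2}-t+1,&t>2a.\end{cases}
\end{equation}
This function is continuous, and equals $\sqrt{t^2-1}-t+1$ for $t\geq2$. We prove that $(P_{1,w})$ gives stable recovery in each of the following cases:
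\begin{enumerate}[$(a)$]
\item $k\geq2s$ and $\delta_k<\sqrt{t^2-1}-t+1$, where $t=k/s$;
\item $k\geq2$, $\mu s\leq\gamma$ and $\delta_k<\Delta(t,\gamma)$, where $t=(k-1)/s$.
\end{enumerate}
At the end of the paper we show that, as $s\to\infty$, the first bound is optimal, and the second is optimal whenever $\gamma>1-1/t$. This includes all $\gamma$ when $t\leq2$. The case $\mu s\leq\frac12$ needs no condition on $\delta_k$, by \cite{CWX} and \cite{GEG}.

\section{Preliminary results}
Replacing $f_i$ by $f_i/w_i$ and $c_i$ by $w_ic_i$ changes none of the quantities above. In all proofs we therefore assume $w_i=1$ and omit the index $w$. We put
$$Q(x,x')=\langle Tx,Tx'\rangle-\langle x,x'\rangle=\sum_{i\neq j}x_ix'_j\langle f_i,f_j\rangle,\qquad Q(x)=Q(x,x).$$
Thus $|Q(x,x')|\leq\mu\|x\|_1\|x'\|_1$ for all vectors, and $|Q(x)|\leq\delta_k\|x\|_2^2$ for $k$-sparse $x$. Our gain over (\ref{known}) comes from the absence of diagonal terms in $Q$.

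\begin{lem}[\cite{CZ3}, Lemma 1.1]\label{polytope}
Let $l\geq1$ be an integer, $\|x\|_\infty\leq m$ and $\|x\|_1\leq lm$. Then $x$ is a convex combination of $l$-sparse vectors $\tilde x$ with $\supp\tilde x\subset\supp x$, $\|\tilde x\|_1=\|x\|_1$ and $\|\tilde x\|_\infty\leq m$.
\end{lem}

Averages over subsets of a support were used in \cite{CZ3} and \cite{ZL}. For $Q$ they take a particularly simple form.

\begin{lem}\label{thinning}
Let $x$ be $l$-sparse, $l\geq2$ and $1\leq j\leq l$. There is a random $j$-sparse vector $x^\circ$, with $\supp x^\circ\subset\supp x$, such that
$$\E x^\circ=x,\qquad\E\|x^\circ\|_2^2=\frac lj\|x\|_2^2,\qquad\E Q(x^\circ)=\Big(1-\frac{l-j}{j(l-1)}\Big)Q(x).$$
\end{lem}
\begin{pf}
Complete $\supp x$ to $l$ positions, using dummy ones if necessary. Keep $j$ of them, chosen uniformly, and multiply the result by $l/j$. A position is kept with probability $j/l$, and a pair with probability $j(j-1)/(l(l-1))$.
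\end{pf}

The next lemma bounds $Q$ on vectors which are not sparse. For $k=2$ it gives $|Q(x)|\leq\mu\|x\|_1^2$. It can also be deduced from the zero covariance property of priority sampling \cite{DLT} and Szegedy's bound for its variance \cite{Szegedy}. We give a direct proof.

\begin{lem}\label{fractional}
Let $k\geq2$, $p\in[0,1]^N$, $\sum_ip_i\leq k-1$ and $\supp x\subset\supp p$. Then
$$|Q(x)|\leq\delta_k\sum_{i\in\supp x}\frac{x_i^2}{p_i}.$$
\end{lem}
\begin{pf}
We treat $Q$; the proof for $-Q$ is the same. Let $\lambda$ be the supremum of $Q(x)/\sum(x_i^2/p_i)$ over all admissible pairs $(x,p)$ with $x\neq0$, and suppose $\lambda>\delta_k$. The substitution $x_i=\sqrt{p_i}\,x_i'$ and compactness show that $\lambda$ is attained at some $(x,p)$. Discarding indices and changing signs, we may assume that all $x_i>0$. More than $k$ indices remain, because $\lambda>\delta_k$.

The vector $p$ minimizes $\sum x_i^2/p_i$. Hence $\sum p_i=k-1$ and, after rescaling $x$, we have $p_i=\min\{1,x_i\}$. Let $H=\{i:x_i\geq1\}$ and $F=\{i:x_i<1\}$. Then $r=\sum_{i\in F}x_i=k-1-|H|$ is a positive integer and $|F|\geq r+2$. For $b\in\mathbb{R}^F$ put
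$$\Psi(b)=\lambda\bigg(\|x_H\|_2^2+\frac1r\Big(r+\sum_{i\in F}b_i\Big)^2\bigg)-Q(x+b).$$
We have $\Psi(0)=0$. Also $\Psi(b)\geq0$ for small $b$, as we see by taking $p_i$ proportional to $x_i+b_i$ on $F$, with sum $r$. So the polynomial $\Psi$ is a positive semidefinite quadratic form. Its diagonal coefficients equal $\lambda/r$, hence there are unit vectors $\varphi_i$ such that
$$\Psi(b)=\frac\lambda r\Big\|\sum_{i\in F}b_i\varphi_i\Big\|^2.$$

Choose $J\subset F$, with $|J|=r+1$, for which $b=\mathbf 1_J-x_F$ gives the least value of $\Psi$. Write
$$\varphi^+=\sum_{i\in J}(1-x_i)\varphi_i,\qquad\varphi^-=\sum_{j\in F\setminus J}x_j\varphi_j,\qquad\varphi=\varphi^+-\varphi^-.$$
If $m=\sum_{j\in F\setminus J}x_j$, then $0<m<r$ and $\sum_{i\in J}(1-x_i)=m+1$. Exchanging $i\in J$ with $j\in F\setminus J$ cannot decrease $\|\varphi\|$, so
$$\langle\varphi,\varphi_j-\varphi_i\rangle+1-\langle\varphi_i,\varphi_j\rangle\geq0.$$
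We multiply by $(1-x_i)x_j$ and sum over $i$ and $j$. This gives
$$m(m+1)-m\|\varphi\|^2-\|\varphi^-\|^2\geq0,$$
and so $\|\varphi\|^2\leq r+1$. The vector $x+b=x_H+\mathbf 1_J$ is $k$-sparse and
$$Q(x+b)\geq\lambda\Big(\|x_H\|_2^2+\frac{(r+1)^2}r-\frac{r+1}r\Big)=\lambda\|x+b\|_2^2,$$
which contradicts $\lambda>\delta_k$.
\end{pf}

A standard argument (compare \cite{CWX}, \cite{GEG}) reduces the error estimates to the choice of one test vector.

\begin{prop}\label{reduction}
Let $\|d\|_1\leq\|c\|_1$, $v=d-c\neq0$, $u=v_s$ and $g=v-u$. Rescale $c$ and $d$ so that $\|u\|_2+2e_0=\sqrt s$. Then
\begin{equation}\label{cone}
\|u\|_2^2\leq s,\qquad\|u\|_1\leq s,\qquad\|g\|_1\leq s,\qquad\|g\|_\infty\leq1.
\end{equation}
Suppose that $\delta_s\leq1$, $\sigma>0$, and that some $h=u+\hat g$, with $|\hat g_i|\leq|g_i|$ for all $i$, satisfies
\begin{equation}\label{test}
\langle Th,Tv\rangle\geq\|u\|_2^2-(1-\sigma)s.
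\end{equation}
Then $\|v\|_2\leq(4\|Tv\|+4\sqrt2\,e_0)/\sigma$.
\end{prop}
\begin{pf}
Let $S=\supp c_s$. From $\|c+v\|_1\leq\|c\|_1$ we get $\|v_{S^c}\|_1\leq\|v_S\|_1+2\sqrt s\,e_0$. Therefore $\|g\|_1\leq\|u\|_1+2\sqrt s\,e_0\leq s$ and $\|g\|_\infty\leq\|u\|_1/s\leq1$. This proves (\ref{cone}), and also $\|v\|_2\leq\sqrt{2s}$.

By Lemma \ref{polytope}, $\hat g$ is a convex combination of $s$-sparse vectors of norm at most $\sqrt s$. Hence $\|Th\|\leq2\sqrt{2s}$. As $\|u\|_2^2\geq s-4\sqrt s\,e_0$, relation (\ref{test}) gives $\sigma\sqrt s\leq2\sqrt2\|Tv\|+4e_0$, and the estimate follows.
\end{pf}

Finally, we describe the quadratic form from which (\ref{Delta}) arises. Fix $t$ and $\gamma$, write $\Delta=\Delta(t,\gamma)$ and $b=1-at\geq0$, and define
$$r=\begin{cases}t/(2a),&t\leq2a,\\b+\sqrt{b^2+t^2-1},&t>2a,\end{cases}\qquad\alpha=\min\{1,r\},\qquad\beta=t-r,$$
$$q=t-\alpha,\qquad\xi=\frac{\alpha(q+r)}{2q(\alpha+\beta)},\qquad\zeta=\frac\beta{2r},\qquad\rho=\xi-\zeta,$$
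$$B(X,Y)=(1-a)X^2+2aXY-\Big(a-\frac\beta r\Big)Y^2.$$

\begin{prop}\label{form}
These quantities have the following properties.
\begin{enumerate}[$(i)$]
\item $0<\beta<\alpha\leq1$, $\ 0<q<r<t$, and $0<\Delta=at-\beta<\min\{1,t\}$.
\item $\rho\geq1$, with equality if $a<\gamma$.
\item If $0<\lambda\leq1$ and $\lambda<t$, then $|B(X,Y)|\leq\Delta\Big(\dfrac{X^2}\lambda+\dfrac{Y^2}{t-\lambda}\Big)$.
\item $\Delta\Big(\dfrac{\xi^2}\alpha+\dfrac1{4q}+\dfrac{\zeta^2}\beta+\dfrac1{4r}\Big)=(\xi+\zeta)\big(\rho-(\rho-1)a\big)$.
\item If $r>1$, then $\Delta\max\Big\{\dfrac1{2q},\dfrac1r\Big\}\leq\dfrac\rho r-(\rho-1)a$.
\end{enumerate}
\end{prop}
\begin{pf}
If $t\leq2a$, then $a=\min\{\gamma,1/\sqrt2\}>\frac12$, so $\alpha=r<t$ and $\alpha^2+r^2=t^2/(2a^2)$. If $t>2a$, then $t>1$ and $r$ is the positive root of $X^2-2bX+1-t^2$. This polynomial is negative at $1$. Its value $1-2bt$ at $t$ is positive, since $b=0$ or $a>\frac12$. So $1<r<t$ and $\alpha^2+r^2=t^2+2br$. In both cases $\alpha^2+r^2\geq t^2$, with equality if $a<\gamma$, and substitution gives
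\begin{equation}\label{Dalpha}
\Delta=at-\beta=\frac{2r\alpha-\alpha^2+\beta^2}{2r},\qquad\rho-1=\frac{t(\alpha^2+r^2-t^2)}{2qr(\alpha+\beta)}.
\end{equation}
Since $\alpha+r>t$, we obtain $(i)$ and $(ii)$.

From $\Delta=at-\beta$ it follows that
$$B(X,Y)=\frac{(rX+\beta Y)^2}{tr}-\frac\Delta t(X-Y)^2.$$
Let $L_\lambda=X^2/\lambda+Y^2/(t-\lambda)$. Then $-B\leq\Delta(X-Y)^2/t\leq\Delta L_\lambda$, with equality for $\lambda=\beta$ and $(X,Y)=(-\zeta,\frac12)$. Next, the matrix of the positive definite form $L_\lambda+(X-Y)^2/t$ sends
$$\Big(1+\frac r{t-\lambda},\ 1+\frac\beta\lambda\Big)\qquad\text{to}\qquad\frac2{\lambda(t-\lambda)}(r,\beta).$$
The Cauchy-Schwarz inequality for this form gives
$$\frac{(rX+\beta Y)^2}{tr}\leq\frac{2r\lambda-\lambda^2+\beta^2}{2r}\Big(L_\lambda+\frac{(X-Y)^2}t\Big),$$
with equality on the multiples of the first vector. For $\lambda\leq1$, the first factor on the right is largest at $\lambda=\alpha$, where it equals $\Delta$. Hence $B\leq\Delta L_\lambda$, with equality for $\lambda=\alpha$ and $(X,Y)=(\xi,\frac12)$. This proves $(iii)$. Both sides of $(iv)$ equal $B(\xi,\frac12)-B(-\zeta,\frac12)$.

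The right side of $(v)$ is at least $1/r$, since $a\leq1/t<1/r$. It remains to show that
$$2r\Delta\leq4q+4q(\rho-1)(1-ar).$$
Here $\alpha=1$, so (\ref{Dalpha}) gives $q(\rho-1)=tb/(1+\beta)$ and $\beta+b=1-\Delta=(1-\beta^2)/(2r)$. Also $t(1-ar)=\beta+rb\geq\beta+b$. Therefore
\begin{align*}
4q(\rho-1)(1-ar)&\geq\frac{2b(1-\beta)}r=\frac{(1-\beta)(1-\beta^2)}{r^2}-\frac{2\beta(1-\beta)}r\\
&\geq\frac1{r^2}-3\beta+\beta^2\geq3-2r-3\beta+\beta^2.
\end{align*}
Adding $4q=4r+4\beta-4$, we get at least $2r-1+\beta^2=2r\Delta$.
\end{pf}

\section{Main results}
In the next two theorems, $c,d\in\mathbb{R}^N$ satisfy $\|d\|_{1,w}\leq\|c\|_{1,w}$, and $v=d-c$. In the proofs we assume $v\neq0$ and use the notation and the scaling of Proposition \ref{reduction}.

\begin{thm}\label{high}
Let $k\geq2s$ be an integer and $t=k/s$. If
$$\delta_k<\Delta=\sqrt{t^2-1}-t+1,$$
then
$$\|v\|_{2,w}\leq\frac{4\|Tv\|+6e_0}{1-\delta_k/\Delta}.$$
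In particular, this holds when $\delta_{2s}<\sqrt3-1$.
\end{thm}
\begin{pf}
Let $\omega=\delta_k/\Delta$. We prove (\ref{test}) with $\sigma=1-\omega$. If $\omega=0$, then $Q=0$. If $k=2$, then $s=1$ and $|Q(u,v)|\leq\mu=\delta_2\leq\omega$. In both cases we take $h=u$. So let $\omega>0$ and $j=k-s\geq2$.

In this proof we write $R=\sqrt{t^2-1}$, $\beta=t-R=1-\Delta$ and $\nu=s/j=1/(t-1)$. Then
$$\frac1{2t}\leq\beta\leq2-\sqrt3,\qquad\Delta^2\nu=2\beta.$$
Let $l$ be the integer nearest to $Rs$, so that $p=k-l$ is the integer nearest to $\beta s$. Then $0\leq p\leq s/2$. With $Z=k/l\leq t/(t-\frac12)$, we obtain
\begin{equation}\label{rounding}
\frac s2\leq l-j\leq s,\qquad\Delta Z\leq1,\qquad(Rs-l)^2\leq\frac{\beta s}2.
\end{equation}
The last inequality holds because $|p-\beta s|\leq\min\{\frac12,\beta s\}$. Moreover $l\leq9j/5$. Indeed, $Rs=\sqrt{j^2+2js}\leq\sqrt3j$, the integers nearest to $\sqrt3j$ for $j=2,\ldots,7$ are $3,5,7,9,10,12$, and $\sqrt3j+\frac12\leq9j/5$ for $j\geq8$.

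\textit{The test vector.} Let $\kappa$ be the smaller of $\lceil j/2\rceil$ and $\#\{i:|g_i|>s/l\}$, so that $\kappa<j$. Let $\hat g$ keep the $\kappa$ entries of $g$ of largest modulus, and put
$$h=u+\hat g,\qquad g'=g-\hat g,\qquad m=\max\{s/l,\|g'\|_\infty\},\qquad U=s+\|\hat g\|_2^2.$$
The nonzero entries of $\hat g$ have modulus at least $m$. So $U\geq s+\kappa m^2$ and $\|g'\|_1\leq s-\kappa m\leq(l-\kappa)m$. By Lemma \ref{polytope}, $g'=\E\tilde g$ for a random $(l-\kappa)$-sparse vector $\tilde g$, supported in $\supp g'$, with $\|\tilde g\|_2^2\leq m(s-\kappa m)$. We claim that
\begin{equation}\label{tail}
\frac{l-\kappa}{j-\kappa}\|\tilde g\|_2^2\leq\nu U,\qquad\text{and hence}\qquad\|\tilde g\|_2^2\leq\frac slU.
\end{equation}
Put $\chi=\kappa/j$, $\lambda=l/j-1$, $\theta=1+\lambda/(1-\chi)$ and $M=m/\nu$. We have $0<\lambda\leq\min\{\nu,\frac45\}$, and it is enough to prove
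\begin{equation}\label{scalar}
\theta M(1-\chi M)\leq1+\nu\chi M^2.
\end{equation}
If $\kappa<\lceil j/2\rceil$, then $M=1/(1+\lambda)$ and $\chi\leq\frac12$. Now (\ref{scalar}) is equivalent to $\chi[1-\lambda^2+\nu-\chi(1+\nu)]\geq0$, which is true because $\lambda^2\leq\nu\leq1$.

If $\kappa=\lceil j/2\rceil$, we use the fact that (\ref{scalar}) holds for all real $M$ when $\theta^2\leq4\chi(\theta+\nu)$. As $\lambda\leq\nu$, it suffices to check that
$$\phi(\chi,\lambda)=(1-\chi)^2\big[4\chi(\theta+\lambda)-\theta^2\big]\geq0.$$
This function is concave in $\lambda$ and positive at $\lambda=0$. For $j\neq3$ we have $\chi\in[\frac12,\frac35]$. On this interval
$$\phi(\chi,\tfrac45)=7.2\chi^3-18.6\chi^2+14\chi-3.24$$
is concave, with values $0.01$ and $0.0192$ at the endpoints. For $j=3$ we have $\chi=\frac23$, $\lambda\leq\frac23$ and $\phi(\frac23,\frac23)=\frac7{81}$. This proves (\ref{tail}).

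\textit{The isometry inequalities.} Define
$$a_0=\frac{\E Q(\tilde g)}{\omega U},\qquad a_1=-\frac{Q(h,g')}{\omega U},\qquad a_2=-\frac{Q(h)}{\omega U}.$$
We apply Lemma \ref{thinning} to $\tilde g$, keeping $j-\kappa$ of its $l-\kappa$ positions. For every real $X$, the vector $Xh+\tilde g^\circ$ is $k$-sparse. We average the bound for $-Q$ on this vector, and use (\ref{tail}) and $\|h\|_2^2\leq U$. We get
\begin{equation}\label{lower}
a_2X^2+2a_1X-\vartheta a_0\leq\Delta(X^2+\nu),
\end{equation}
where $\vartheta\geq0$ and, by (\ref{rounding}),
$$1-\vartheta=\frac{l-j}{(j-\kappa)(l-\kappa-1)}\geq\frac\nu{2l}.$$
The bound for $Q(\tilde g)$ gives $a_0\leq\Delta s/l=\Delta Z/t\leq\frac12$.

If $p\geq1$, we apply Lemma \ref{thinning} to $h$, keeping $p+\kappa$ of its $s+\kappa$ positions, independently of $\tilde g$. The vector $\tilde g-(p/l)h^\circ$ is $k$-sparse, and $\E\|h^\circ\|_2^2\leq sU/p$. Since $p/l=Z-1$, averaging the bound for $Q$ gives
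\begin{equation}\label{upper}
-\vartheta'a_2(Z-1)^2+2a_1(Z-1)+a_0\leq\Delta\Big(\frac{sp}{l^2}+\frac sl\Big)=\frac{\Delta Z^2}t
\end{equation}
for some $\vartheta'\in[0,1]$. If $p=0$, then $Z=1$ and (\ref{upper}) is the bound for $a_0$ already proved.

\textit{Conclusion.} We show that $a_1+a_2\leq1$. If $a_0\leq\beta$, then (\ref{lower}) with $X=2$ gives
$$4(a_1+a_2)\leq4\Delta+\Delta\nu+\beta=4-3\beta+\frac{2\beta}\Delta\leq4.$$
If $a_0>\beta$ and $a_2\leq0$, then (\ref{lower}) with $X=1$ gives
$$2(a_1+a_2)\leq\Delta(1+\nu)+\frac12=\frac{1+\beta^2}{1-\beta}+\frac12\leq2.$$
If $a_0>\beta$ and $a_2>0$, we replace $\vartheta'$ by $1$ in (\ref{upper}) and add (\ref{lower}) with $X=Z+1$. Using $\Delta(R+t+1)=2R$, we obtain
\begin{align*}
4Z(a_1+a_2)+\frac{\nu\beta}{2l}&\leq\Delta\Big((Z+1)^2+\nu+\frac{Z^2}t\Big)\\
&=4Z+\Delta\frac{t+1}t\Big(Z-\frac tR\Big)^2=4Z+\frac{\Delta t\nu(Rs-l)^2}{l^2}.
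\end{align*}
By (\ref{rounding}), the last term is at most $\Delta Z\nu\beta/(2l)\leq\nu\beta/(2l)$. So $a_1+a_2\leq1$ in all cases.

Since $v=h+g'$, this means that $Q(h,v)\geq-\omega U$. Hence
$$\langle Th,Tv\rangle\geq\|u\|_2^2+\|\hat g\|_2^2-\omega U\geq\|u\|_2^2-\omega s,$$
and Proposition \ref{reduction} applies.
\end{pf}

For orders below $2s$, a bound on the coherence raises the threshold further.

\begin{thm}\label{mixed}
Let $k\geq2$ be an integer, $t=(k-1)/s$ and $\frac12<\gamma\leq\infty$. If
$$\mu s\leq\gamma\qquad\text{and}\qquad\delta_k<\Delta=\Delta(t,\gamma),$$
then
$$\|v\|_{2,w}\leq\frac{14\|Tv\|+20e_0}{1-\delta_k/\Delta}.$$
\end{thm}
\begin{pf}
We use the notation of Proposition \ref{form}, and put $\omega=\delta_k/\Delta$ and $\tau=1/r$. Lemma \ref{fractional}, with $p_i=\min\{1,t\}$ on a set of $s$ indices, gives $\delta_s\leq\delta_k/\min\{1,t\}<1$. Define
$$\hat g_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+,\qquad m=\frac{\|\hat g\|_1}s,\qquad\theta=\frac{1+m}{2q}\geq\frac\tau2.$$
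By (\ref{cone}), $\hat g=0$ if $r\leq1$, and $m\leq1-\tau$ if $r>1$. Let
$$x=\xi u+\frac{g+\hat g}2,\qquad x'=-\zeta u+\frac{g-\hat g}2.$$

We apply Lemma \ref{fractional} to $x$, with $p_i=\alpha$ on $\supp u$ and $p_i=\min\{1,|x_i|/\theta\}$ elsewhere. This is allowed, since $\sum p_i\leq\alpha s+qs=k-1$. If $i\notin\supp u$ and $|x_i|>\theta$, then $|x_i|=\tau/2+|\hat g_i|$, so that
$$x_i^2\leq\theta|x_i|+\hat g_i^2+(\tau-\theta)|\hat g_i|.$$
For the other nonzero entries outside $\supp u$ we have $x_i^2/p_i=\theta|x_i|$. Hence
$$|Q(x)|\leq\delta_k\Big(\frac{s\xi^2}\alpha+\frac{s(1+m)^2}{4q}+\|\hat g\|_2^2+sm(\tau-\theta)_+\Big).$$
For $x'$ we take $p_i=\beta$ on $\supp u$ and $p_i=r|g_i-\hat g_i|\leq1$ elsewhere. Then $\sum p_i\leq\beta s+rs=k-1$, and
$$|Q(x')|\leq\delta_k\Big(\frac{s\zeta^2}\beta+\frac{s(1-m)}{4r}\Big).$$
We add the two estimates and use Proposition \ref{form}$(iv)$:
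\begin{equation}\label{sum}
|Q(x)|+|Q(x')|\leq\omega s(\xi+\zeta)\big(\rho-(\rho-1)a\big)+\|\hat g\|_2^2+sm\Delta\Lambda,
\end{equation}
where
$$\Lambda=\frac{2+m}{4q}-\frac1{4r}+(\tau-\theta)_+\geq0.$$
Suppose that $m>0$, so that $r>1$. If $\theta<\tau$, then $\Lambda\leq\tau$. If $\theta\geq\tau$, then $m\leq1-\tau$ gives $\Lambda\leq(2r-\beta)/(4qr)\leq1/(2q)$. By Proposition \ref{form}$(v)$, we therefore always have
\begin{equation}\label{excess}
m\Delta\Lambda\leq m\big(\rho\tau-(\rho-1)a\big).
\end{equation}

Let $h'=x-x'=(\xi+\zeta)u+\hat g$. Since $\rho v=x+x'+(\rho-1)g$, we have
$$\rho\langle Th',Tv\rangle=\rho\langle h',v\rangle+Q(x)-Q(x')+(\rho-1)Q(h',g).$$
Here $\langle h',v\rangle=(\xi+\zeta)\|u\|_2^2+\|\hat g\|_2^2+sm\tau$. If $\rho>1$, then $a=\gamma\geq\mu s$, so in every case
$$(\rho-1)|Q(h',g)|\leq(\rho-1)as(\xi+\zeta+m).$$
By (\ref{sum}) and (\ref{excess}), the terms containing $\hat g$ or $m$ have a nonnegative sum. We drop them and divide by $\rho(\xi+\zeta)$. For $h=h'/(\xi+\zeta)$ this gives (\ref{test}), with
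$$\sigma=(1-\omega)\Big(1-\frac{\rho-1}\rho a\Big)\geq(1-\omega)\Big(1-\frac1{\sqrt2}\Big).$$
Since $\xi+\zeta\geq\rho\geq1$, the vector $h$ has the form required in Proposition \ref{reduction}, and the estimate follows.
\end{pf}

\begin{thm}\label{recovery}
Suppose that $\mathcal F$ satisfies the hypotheses of Theorem \ref{high} or of Theorem \ref{mixed}, and let $\Delta$ be the corresponding bound. If $\|z\|\leq\varepsilon\leq\eta$, then every solution $c^*$ of $(P_{1,w})$ satisfies
$$\|c^*-c\|_{2,w}\leq\frac{C_1(\eta+\varepsilon)+C_2e_0}{1-\delta_k/\Delta},$$
where $(C_1,C_2)=(4,6)$ in the first case and $(14,20)$ in the second. For $\eta=\varepsilon=0$, every $s$-sparse vector is recovered exactly.
\end{thm}
\begin{pf}
The vector $c$ is feasible, so $\|c^*\|_{1,w}\leq\|c\|_{1,w}$. Also $\|T(c^*-c)\|\leq\eta+\varepsilon$. We take $d=c^*$.
\end{pf}

We now show that $\Delta$ cannot be increased. As in \cite{DG} and \cite{CZ3}, we start from a kernel vector whose entries take two values. Here the Gram matrix must also have unit diagonal and small entries, and we obtain it from the form $B$.

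\begin{thm}\label{sharp}
Let $t>0$, $\max\{\frac12,1-\frac1t\}<\gamma\leq\infty$ and $\delta>\Delta(t,\gamma)$. Let $k=k(s)$ be integers with $k/s\to t$. For all large $s$ there are a frame of unit vectors, with
$$\mu s\leq\gamma\qquad\text{and}\qquad\delta_k<\delta,$$
and an $s$-sparse vector $c$ which is not a solution of $(P_{1,w})$ for $y=Tc$, $\eta=0$.
\end{thm}
\begin{pf}
Choose $\gamma'$ with $\max\{\frac12,1-\frac1t\}<\gamma'<\gamma$ and $\Delta=\Delta(t,\gamma')<\delta$. We use the notation of Proposition \ref{form} for the pair $(t,\gamma')$. Put
$$M=\lceil sr/\beta\rceil,\qquad m=\frac{s-1}M,\qquad N=s+M,$$
so that $m\to\beta/r$ as $s\to\infty$. Split the indices into a set $S$ with $s$ elements and a set $S'$ with $M$ elements. Let $G$ be the symmetric matrix with unit diagonal whose other entries are
$$G_{ij}=\begin{cases}\dfrac as-\dfrac1{s-1},&i,j\in S,\\[2mm]-\dfrac as,&i\in S,\ j\in S',\\[2mm]\dfrac{a/m-1}{M-1},&i,j\in S'.\end{cases}$$
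Direct computation gives $G(\mathbf 1_S+m\mathbf 1_{S'})=0$. The plane spanned by $\mathbf 1_S$ and $\mathbf 1_{S'}$ is invariant under $G$, and the trace of $G$ on it is $a(s-1)/s+a/m>0$. On its orthogonal complement the eigenvalues are $1+O(1/s)$. So, for large $s$, $G$ is positive semidefinite of rank $N-1$. It is thus the Gram matrix of a frame of unit vectors for $\mathbb{R}^{N-1}$.

The vectors $c=\mathbf 1_S$ and $-m\mathbf 1_{S'}$ have the same image under $T$, and their $l_1$-norms are $s$ and $s-1$. Hence $c$ is not a solution.

The three values of $sG_{ij}$ tend to $a-1$, $-a$ and $a-\beta/r$. Since $\beta<at$ and $t<2r$, we have $0<\beta/r<2a$. Therefore
$$\mu s\to\max\{a,1-a\}\leq\gamma'<\gamma.$$

Finally, let $x$ be $k$-sparse with $\|x\|_2=1$, and let $X$ and $Y$ be the sums of its entries over $S$ and $S'$. Since $\|x\|_1^2\leq k=O(s)$, we have, uniformly in $x$,
$$Q(x)=-\frac1sB(X,Y)+o(1).$$
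Suppose that $x$ has $j$ nonzero entries in $S$ and $j'$ in $S'$. Put $s'=\max\{s,(k+2)/t\}$ and $\lambda=\max\{j,1\}/s'$. Then $0<\lambda\leq1$, $\lambda s'\geq j$ and $(t-\lambda)s'>j'$. By the Cauchy-Schwarz inequality, $X^2/\lambda+Y^2/(t-\lambda)\leq s'$. Proposition \ref{form}$(iii)$ now gives $\delta_k\leq\Delta s'/s+o(1)=\Delta+o(1)$.
\end{pf}

We close with a comparison with the earlier conditions. The bound $\Delta(t,\infty)$ is strictly larger than the one in (\ref{known}) for every $t>0$. For $t\geq\sqrt2$ this follows from $\Delta^2=2\beta(t-1)$ and $\beta>1/(2t)$. For $t\leq\sqrt2$, the bound in (\ref{known}) is less than $0.39t$, while $\Delta(t,\infty)>0.41t$. Theorem \ref{high} thus improves the condition of \cite{CZ3} for all $s$ and all $k\geq2s$, in the weighted setting and for every matrix with unit columns. For $k=2s$ the bound rises from $0.707\ldots$ to $0.732\ldots$, and by Theorem \ref{sharp} no further gain is possible for large $s$, even if $\mu s$ is arbitrarily close to $\frac12$.

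The condition $\delta_s+\mu s<1$ of \cite{GEG} is also sufficient for $l_1$-minimization. This follows from the condition $\delta_s+\theta_{s,s}<1$ of \cite{CZ2}, because the restricted orthogonality constant $\theta_{s,s}$ is at most $\mu s$. For $s\geq2$ and $\frac12<\mu s\leq1/\sqrt2$, Theorem \ref{mixed} gives the condition
$$\frac s{s-1}\,\delta_s+\mu s<1+\frac{(2\mu s-1)^2}{2\mu s},$$
which is optimal as $s\to\infty$. We have not determined the best bounds for a fixed $s$, nor the best mixed condition when $t>2$ and $\frac12<\gamma\leq1-1/t$.

\end{document}
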